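# Deterministic Strong Robust Aggregation Is as Hard as Matrix Multiplication for Rotation-Respecting Algebraic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong robust aggregator averages $n$ vectors in $\mathbb R^d$, an $\epsilon$ fraction of which are corrupted, with bias independent of the dimension. Choudhary, Kolluri and Saxena broke practical versions of these defenses by exploiting their computational cost, and argued that deterministic defenses cannot avoid that cost.

We prove a tight form of this claim for algebraic algorithms that respect rotations. Such algorithms may do any arithmetic, but they branch only on rotation-invariant quantities and their output rotates with the input. For constant $\epsilon\le 1/20$ and $d\ge 2n$, deterministic strong aggregation in this model costs as much as multiplying an $n\times d$ matrix by a $d\times n$ matrix, up to logarithmic factors. For $d=2n$ the optimal exponent is therefore the matrix multiplication exponent $\omega$, and almost-linear time is possible if and only if $\omega=2$. The lower bound also applies, up to an additive $O(nd)$, to any constant-factor approximation of the maximum variance direction. Randomized algorithms in the same model aggregate in $\tilde O(nd)$ operations.

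## 1. Introduction

Training algorithms average gradients, and one poisoned gradient can move an average anywhere. Robust aggregators bound this movement, which is called the bias. Weak aggregators, such as the geometric median, are cheap, but their bias grows with the dimension. Strong aggregators [2, 3] have bias $O(\sqrt\epsilon)\,\|\Sigma\|^{1/2}$, where $\Sigma$ is the covariance of the benign vectors. They rely on spectral computations.

The HiDRA attack [1] showed that the cost of these computations is itself a security problem. Implementations save time by splitting the coordinates into chunks [4], and an attacker can then bias every chunk. The authors of [1] asked whether strong aggregation must be as expensive as finding the direction of maximum variance. They argued that the bottleneck is inherent in deterministic defenses. Their evidence is a reduction on one family of inputs, and it gives no lower bound for either problem.

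Any such lower bound must use determinism, because randomized aggregators with nearly linear running time are known [5, 6, 7]. This also obstructs the usual approach. A black-box reduction from a hard problem would work with the randomized aggregators too.

**Our work.** We look inside the defender's program. Let $R(n,d)$ be the tensor rank of multiplying an $n\times d$ matrix by a $d\times n$ matrix. This is the number of multiplications in the best bilinear algorithm. We show that the third derivatives of any deterministic, rotation-respecting strong aggregator contain a matrix multiplication algorithm. Table 1 summarizes the results.

*Table 1. Cost of rotation-respecting algorithms, for constant $\epsilon\le1/20$, $d\ge2n$, $\|\Sigma\|\le1$, and $1\le\alpha\le c\,n^{1/4}$ with $c$ a small constant. The upper bounds adapt known filters.*

| Task | Algorithms | Cost | Result |
|---|---|---|---|
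| Bias $\alpha\sqrt\epsilon$ | deterministic | $\Omega\big(R(n,d)/(\alpha^4\log n)\big)-d$ | Theorem 1 |
| Maximum variance direction, factor $\alpha^2$ | deterministic | $\Omega\big(R(n,d)/(\alpha^4\log n)\big)-3nd$ | Theorem 2 |
| Bias $14\sqrt\epsilon$ | deterministic | $O(R(n,d)\log^3n)$ | Proposition 1 |
| Bias $14\sqrt\epsilon$ | randomized | $O(nd\log^4n)$ | Proposition 1 |

**The attack.** The proof is a white-box attack. We show that a cheap program is exactly constant along most directions in the space of Gram matrices. One of these directions turns a clean input into a poisoned one. Every quantity that the defender tests has the same value on both inputs, so the defender cannot tell them apart.

**Scope.** The lower bounds assume that the algorithm respects rotations. Section 2.2 explains why the model needs some such restriction. They are asymptotic, and they exceed the input size by a polynomial factor only if matrix multiplication does. The attack constructs a worst-case input, benign vectors included. We report no experiments.

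**Our contribution.** Within this model, we determine the complexity of deterministic strong aggregation in high dimensions. The bottleneck identified in [1] is real, it is matrix multiplication, and randomness removes it. We know of no earlier result in which a constant-factor approximation of a spectral quantity is shown to require matrix multiplication.

## 2. Background & Problem Setup

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$. The space of symmetric $n\times n$ matrices is $\mathrm{Sym}_n$.

The rank $\operatorname{rk}\mathcal T$ of a real trilinear form is the least number of terms in an expression of $\mathcal T$ as a sum of products of three linear forms, one in each argument. We use these standard facts [9]: $R(n,d)\ge nd$, the function $R(n,d)$ is monotone and subadditive in $d$, and $R(n,n)\ge n^\omega$. Two $n\times n$ matrices can be multiplied in $n^{\omega+o(1)}$ arithmetic operations.

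### 2.1 The Problem

The benign vectors are the rows $x_i$ of $X\in\mathbb R^{n\times d}$. Let $\mu(X)$ be their mean, and let
$$\operatorname{Cov}(X)=\frac1n\sum_i(x_i-\mu(X))(x_i-\mu(X))^\top .$$
The defender knows an upper bound on $\|\operatorname{Cov}(X)\|$, which we normalize to $1$.

Fix $0<\epsilon<1/2$. An input $Y$ is *valid* if it differs in at most $\epsilon n$ rows from some $X$ with $\|\operatorname{Cov}(X)\|\le1$. We call such an $X$ a *source* of $Y$. An aggregator $F$ has *bias factor* $\alpha$ if
$$\|F(Y)-\mu(X)\|\le\alpha\sqrt\epsilon$$
for every valid $Y$ and every source $X$ of $Y$. It is *strong* if $\alpha$ is constant or polylogarithmic in $n$.

### 2.2 The Defender's Model

A *program* is a rooted tree with countably many nodes. Its registers initially hold the entries of $Y$. There are four kinds of nodes.

- A *linear node* stores an affine combination of earlier registers.
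- A *gate* stores $g(r,r')$, where $r,r'$ are earlier registers and $g$ is real-analytic on an open subset of $\mathbb R^2$. Examples are multiplication, division, square roots and exponentials.
- A *branch* reads finitely many registers and selects a child as an arbitrary function of their values.
- A *leaf* outputs $d$ registers.

On a valid input, the run must reach a leaf without evaluating a gate outside its domain. **The cost of a run is its number of gates.** Everything else is free, which only strengthens a lower bound.

Ignoring the branch conditions on a root-to-leaf path $\pi$ gives a straight-line program. Its registers are analytic functions of $Y$ on the open set $\Omega_\pi$ where all its gates are defined.

**Definition.** A program *respects rotations with $s$ anchors* if every path $\pi$ has an $s$-dimensional subspace $W_\pi\subseteq\mathbb R^d$ with the following property. Whenever $Q$ is an orthogonal matrix fixing $W_\pi$ pointwise and $Y,YQ\in\Omega_\pi$,

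1. every register $p$ read by a branch on $\pi$ satisfies $p(YQ)=p(Y)$, and
2. the output of $\pi$, as a row vector, satisfies $F(YQ)=F(Y)Q$.

Unless stated otherwise, $s=0$.

Intermediate registers are unconstrained, so fast matrix multiplication and Fourier transforms are allowed. For a program without branches, the only assumption is the second one.

The model includes Krum, norm clipping, Weiszfeld iterations for the geometric median, and spectral filters run on the Gram matrix. Anchors allow power iterations from fixed starting vectors and small fixed projections. Coordinate-wise medians and hashes of the raw coordinates are outside the model.

Some restriction is necessary. An unrestricted program could round all coordinates and branch, at no cost, to a leaf that stores an answer.

**Clean inputs.** Our bounds hold on the open set
$$\mathcal G=\Big\{Y:\ \tfrac14I\prec\tfrac1nYY^\top\prec\tfrac12I\Big\}.$$
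Each $Y\in\mathcal G$ is a source of itself. For $d\ge50n$, a matrix with independent $N(0,3n/(8d))$ entries lies in $\mathcal G$ with probability tending to one as $n$ grows.

## 3. Strong Aggregators in the Model

We first check that the model contains good aggregators. Algorithm 1 is a matrix-power filter in the style of [6, 7], arranged to use only inner products between input vectors.

> **Algorithm 1.** Let $\ell$ be a power of two in $[\log_2n,\,2\log_2n]$.
>
> 1. Find a row that has more than $n/2$ rows within distance $2\sqrt n$. Give weight $w_i=1/n$ to each row within distance $4\sqrt n$ of it. Discard the others.
> 2. Let $m$ be the weighted mean. Define $z_i=y_i-m$, $S=\sum_iw_iz_iz_i^\top$ and $\tau_i=z_i^\top S^{2\ell-1}z_i$.
> 3. For each row of positive weight, compute $\tilde\tau_i\in[0.9\tau_i,1.1\tau_i]$. Let $\tilde\Phi=\sum_iw_i\tilde\tau_i$. If $\tilde\Phi\le100^{2\ell}$, output $m$.
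> 4. Choose $\theta>0$ with $\sum_iw_i\tilde\tau_i(1-\tilde\tau_i/\theta)_+=\tilde\Phi/2$. Multiply each $w_i$ by $(1-\tilde\tau_i/\theta)_+$ and return to Step 2.

**Proposition 1.** *Let $\epsilon\le1/20$ and $d\ge n$. Algorithm 1 has bias factor $14$. It has the following rotation-respecting implementations.*

1. *A deterministic one of cost $O(R(n,d)\log^3n)$. For $d=O(n)$, it can be run in $n^{\omega+o(1)}$ operations in total.*
2. *A randomized one that uses $O(nd\log^4n)$ operations in total and fails with probability at most $1/n$.*

The proof is in Appendix B.

## 4. The Attack

Throughout this section, $\alpha\ge1$ and $\lambda=40\alpha^2$. The lemmas are proved in Appendix A.

### 4.1 Warm up: Defenders That Use Inner Products

Suppose the defender sees only a few linear measurements of the Gram matrix $YY^\top$. The first lemma hides a large shift from all of them.

**Lemma 1.1.** *Let $\epsilon n\ge1024\lambda^2$, and let $L\subseteq\mathrm{Sym}_n$ be a subspace of dimension at most $n^2/(1024\lambda^2)$. There is a symmetric matrix $\Delta\perp L$ with $\Delta\succeq-I/8$ such that the following holds. If $Y\in\mathcal G$ and*
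$$Y_tY_t^\top=YY^\top+tn\Delta\qquad(0\le t\le1),$$
*then*

1. *every $Y_t$ is valid,*
2. *$Y_1$ has a source $X$ with $\|\mu(X)-\mu(Y_1)\|>2\alpha\sqrt\epsilon$, and*
3. *$\|\operatorname{Cov}(Y_1)\|\ge10\alpha^2$.*

An aggregator with bias factor $\alpha$ must therefore satisfy
$$\|F(Y)-\mu(Y)\|\le\alpha\sqrt\epsilon<\|F(Y_1)-\mu(Y_1)\|.\tag{1}$$

Now consider a deterministic defender that asks for $q$ inner products $\langle Y^\top a,Y^\top b\rangle$ and then outputs $Y^\top w$. The vectors $a,b,w$ may depend arbitrarily on earlier answers.

Run it on $Y\in\mathcal G$. Let $L$ be spanned by the $q$ matrices $ab^\top+ba^\top$ and by $(w-\mathbf 1/n)(w-\mathbf 1/n)^\top$. If Lemma 1.1 applies to $L$, then $YY^\top+n\Delta$ is positive definite, so it is the Gram matrix of some input $Y_1$. The defender receives the same answers on $Y_1$, and the two norms in (1) are equal. This is a contradiction.

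Hence $q=\Omega(n^2/\alpha^4)$ whenever $\epsilon n\ge1024\lambda^2$. Computing these inner products one at a time takes $\Omega(n^2d/\alpha^4)$ operations, which is the order of cost discussed in [1].

### 4.2 Vulnerability of General Programs

A general program can test nonlinear functions of the Gram matrix. Counting its tests is then useless, since the single number $\operatorname{tr}\big((YY^\top)^{\lceil\log n\rceil}\big)$ determines $\|Y\|$ up to a constant factor.

We count the directions in which the tested functions have nonzero slope or curvature. The next lemma shows that the functions are exactly constant in the remaining directions. It also shows that the directions we count form a piece of the matrix multiplication tensor, which the program must pay for.

For a subspace $L\subseteq\mathbb R^{n\times n}$ and an integer $e\ge1$, define the trilinear form
$$\mathcal T_L(M,Z,Z')=\langle M,ZZ'^\top\rangle,\qquad M\in L,\quad Z,Z'\in\mathbb R^{n\times e}.$$
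When $L=\mathbb R^{n\times n}$, its rank is $R(n,e)$.

**Lemma 1.2.** *Write $Y=[A,C]$, where $C$ has $s$ columns, and let $e=d-s-n\ge1$. Let $p_1,\dots,p_k$ be registers of a straight-line program with $T$ gates, defined on an open set $\Omega$. Suppose that $p_j([AQ,C])=p_j([A,C])$ for all orthogonal $Q$ whenever both points lie in $\Omega$.*

*Then for almost every $Y\in\Omega$, the matrix $K=AA^\top$ is positive definite, and there is a subspace $L\subseteq\mathrm{Sym}_n$ with two properties.*

1. *For each symmetric $\Delta\perp L$, every $p_j$ is constant for small $|t|$ along the curve*
$$Y_t=\big[(K+tn\Delta)^{1/2}K^{-1/2}A,\ C\big].\tag{2}$$
2. *$\operatorname{rk}\mathcal T_L\le18T$.*

Any large piece of matrix multiplication is nearly as hard as the whole.

**Lemma 1.3.** *For $n\ge3$ and every subspace $L\subseteq\mathbb R^{n\times n}$,*
$$\dim L\cdot R(n,e)\le3n^2\ln n\cdot\operatorname{rk}\mathcal T_L .$$

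### 4.3 The Lower Bound and Its Optimality

Let $c=10^{-9}$. We have not optimized constants.

**Theorem 1.** *Let $d\ge2n$, $0<\epsilon<1/2$ and $1\le\alpha^4\le c\epsilon n$. Suppose a deterministic program respects rotations with $s\le cn/\alpha^4$ anchors and has bias factor $\alpha$. Then on almost every $Y\in\mathcal G$, its cost is at least*
$$\frac{c\,R(n,d)}{\alpha^4\ln n}-d .$$

*Proof.* Extend each path $\pi$ by $d$ gates so that it also computes $\|F(Y)-\mu(Y)\|^2$. Call this register and the registers read by branches the *observables* of $\pi$. Choose orthonormal coordinates whose last $s$ axes span $W_\pi$. In these coordinates the observables satisfy the hypothesis of Lemma 1.2.

There are countably many paths. So for almost every $Y\in\mathcal G$, the conclusion of Lemma 1.2 holds for the path $\pi$ that $Y$ follows. Fix such a $Y=[A,C]$. Let $T$ be its cost and let $L$ be the subspace from the lemma. We claim that
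$$\dim L>\frac{n^2}{2048\lambda^2}.\tag{3}$$
Suppose not.

*Constructing the poisoned input.* The matrix $K=YY^\top-CC^\top$ is positive definite, and at most $s$ of its eigenvalues are at most $n/4$. Let $U$ be the span of the corresponding eigenvectors, and put
$$L'=L+\operatorname{span}\{xz^\top+zx^\top:\ x\in U,\ z\in\mathbb R^n\}.$$
Then $\dim L'\le\dim L+sn\le n^2/(1024\lambda^2)$. Let $\Delta\perp L'$ be the matrix from Lemma 1.1.

Since $\Delta$ vanishes on $U$, the matrix $K+tn\Delta$ preserves both $U$ and $U^\perp$. On $U$ it equals $K$. On $U^\perp$ its eigenvalues exceed $n/4-n/8$ for $t\in[0,1]$. It is therefore positive definite, and the curve (2) is analytic on $[0,1]$. Also $Y_tY_t^\top=YY^\top+tn\Delta$, so every $Y_t$ is valid.

*The defender sees no change.* We show by induction along $\pi$ that every $Y_t$ follows $\pi$. Suppose they all reach a given node. They are valid inputs, so all gates so far are defined on them. Each register computed so far is thus an analytic function of $t\in[0,1]$.

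If the node is a branch, Lemma 1.2 shows that the registers it reads are constant for small $t$. By analyticity they are constant on $[0,1]$. Hence all $Y_t$ go to the same child.

At the leaf, the same argument shows that $\|F(Y_t)-\mu(Y_t)\|^2$ is constant on $[0,1]$. This contradicts (1) and proves (3).

*Counting gates.* We have $e=d-s-n\ge d/3$, so $R(n,d)\le3R(n,e)$. Lemmas 1.2 and 1.3 and inequality (3) give
$$R(n,d)\le9\cdot2048\lambda^2\ln n\cdot18(T+d)\le10^9\alpha^4\ln n\cdot(T+d).\qquad\square$$

**Corollary 1.** *Fix $0<\epsilon\le1/20$ and let $d=2n$. Among deterministic rotation-respecting aggregators with bias factor $n^{o(1)}$, $n^{\omega-o(1)}$ operations are necessary and $n^{\omega+o(1)}$ are sufficient. In particular, $n^{2+o(1)}$ operations suffice if and only if $\omega=2$.*

*Proof.* Combine Theorem 1, Proposition 1 and $R(n,2n)\ge n^\omega$. $\square$

Theorem 1 also gives a trade-off. If $\omega>2$, then in this setting cost $n^{2+o(1)}$ forces a bias factor of at least $n^{(\omega-2)/4-o(1)}$.

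The cost is paid on almost every input in $\mathcal G$, where nobody is attacking. The theorem also applies to each setting of the coins of a rotation-respecting randomized aggregator that never errs. The fast aggregator of Proposition 1 escapes because it may fail with small probability.

### 4.4 Is the Maximum Variance Direction Any Easier?

Say that a program finds the maximum variance direction *within factor $\alpha^2$* if, on every $Y$ with nonzero covariance, it outputs a vector $v\ne0$ with
$$\frac{v^\top\operatorname{Cov}(Y)v}{\|v\|^2}\ge\frac{\|\operatorname{Cov}(Y)\|}{\alpha^2}.$$

**Theorem 2.** *Let $d\ge2n$ and $1\le\alpha^4\le cn/4$. Suppose a deterministic program respects rotations with $s\le cn/\alpha^4$ anchors and finds the maximum variance direction within factor $\alpha^2$. Then on almost every $Y\in\mathcal G$, its cost is at least*
$$\frac{c\,R(n,d)}{\alpha^4\ln n}-3nd .$$

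*Proof.* Repeat the proof of Theorem 1 with $\epsilon=1/4$, using $v^\top\operatorname{Cov}(Y)v/\|v\|^2$ as the extra observable. It is invariant and takes at most $3nd$ extra gates. It is defined along the whole curve (2), since each $Y_t$ has rank $n$ and hence nonzero covariance.

This observable is at most $1/2$ on $Y\in\mathcal G$. By Lemma 1.1 it is at least $10$ on $Y_1$. It cannot be constant along the curve, so (3) holds. The count of gates is unchanged. $\square$

Conversely, a program can compute the Gram matrix at cost $R(n,d)$ and branch on it to find a suitable direction $Y^\top w$. So for deterministic rotation-respecting programs with $d\ge2n$ and constant $\epsilon\le1/20$, the question of [1] has a positive answer. Strong aggregation and the maximum variance direction have the same cost, up to logarithmic factors and an additive $O(nd)$.

## 5. Related Work

**Fast strong aggregators.** Spectral filters with dimension-independent bias appear in [2, 3], and [4] applies them to federated learning. Nearly linear running times were obtained in [5, 6], and [7] gives a filter based on matrix powers. Lee et al. [8] propose a fast defense in response to HiDRA. All of these fast methods are randomized. We claim no new algorithmic idea in Proposition 1.

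**Problems as hard as matrix multiplication.** Baur and Strassen [11] used derivatives to prove such hardness for the determinant. Bürgisser, Karpinski and Lickteig [12] treated further exact problems of linear algebra. Musco et al. [15] showed that highly accurate estimates of several spectral sums imply fast triangle detection. These results rely on exact or nearly exact answers. Ours allow large approximation factors, and they rely on determinism and symmetry instead.

**Deterministic spectral approximation.** Bhattacharjee et al. [16] give deterministic algorithms faster than matrix multiplication for large singular values of matrices with bounded entries. Those algorithms sample coordinates and do not give a constant-factor approximation for every matrix. The role of random starting vectors is studied in [17], and lower bounds for matrix-vector queries are proved in [18]. Query bounds do not limit algorithms that share arithmetic across many products, as programs in our model can.

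**Techniques.** Truncating a computation to low-order Taylor terms goes back to Strassen [10]. The fact that a gradient map of constant rank has affine fibers is classical; see Hartman and Nirenberg [13]. Mignon and Ressayre [14] used Hessian rank in algebraic complexity for a different purpose. The new step here is Lemma 1.2, which uses rotation invariance to convert Hessian rank into a piece of the matrix multiplication tensor.

## 6. Conclusion & Future Work

For $d\ge2n$, deterministic algebraic defenses that respect rotations cannot have dimension-independent bias at a cost much below that of matrix multiplication. Within this model, a defender who wants both speed and strong guarantees must use randomness or speed up matrix multiplication.

Three questions remain open. We do not know whether the bound holds when only the output respects rotations and the tests are arbitrary. We have no lower bound for unrestricted deterministic algorithms on a word RAM. We also do not know the best dependence on $\alpha$.

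## Appendix A. Lower Bounds: Complete Proofs

### Proof of Lemma 1.1

Include each index in a set $B$ independently with probability $p=\epsilon/2$, and let
$$u=\frac{\mathbf 1_B-p\mathbf 1}{\sqrt{np(1-p)}}.$$
The entries of $\sqrt n\,u$ are independent, with mean $0$, variance $1$ and fourth moment at most $2/\epsilon$.

Split $uu^\top$ into its diagonal part $D$ and its off-diagonal part $O$. We have $\mathbb E\|D\|_F^2\le2/(\epsilon n)$. For symmetric $M$ with $\|M\|_F=1$,
$$\mathbb E\langle M,O\rangle^2=\frac2{n^2}\sum_{i\ne j}M_{ij}^2\le\frac2{n^2}.$$
Let $\Pi_L$ be the orthogonal projection onto $L$. Summing over an orthonormal basis of $L$ gives
$$\mathbb E\|\Pi_L(uu^\top)\|_F^2\le\frac4{\epsilon n}+\frac{4\dim L}{n^2}\le\frac1{128\lambda^2}.$$

By Markov's inequality, $\|\Pi_L(uu^\top)\|_F\le1/(8\lambda)$ with probability at least $1/2$. By Chebyshev's inequality, $\epsilon n/4\le|B|\le\epsilon n$ except with probability at most $8/(\epsilon n)<1/2$. Fix a set $B$ with both properties, and put
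$$E=\lambda\,\Pi_L(uu^\top),\qquad\Delta=\lambda uu^\top-E.$$
Then $\Delta\perp L$ and $\|E\|\le1/8$, so $\Delta\succeq-I/8$.

Write $G_t=Y_tY_t^\top/n$. Since $Y\in\mathcal G$,
$$t\lambda uu^\top\preceq G_t\preceq t\lambda uu^\top+\tfrac58I.\tag{4}$$

*Part 1.* Let $J$ be the complement of $B$. Obtain $X_t$ from $Y_t$ by replacing each row in $B$ with the mean of the rows in $J$. Let $\Pi_J$ project onto the vectors that are supported on $J$ and sum to zero. Then $\|\operatorname{Cov}(X_t)\|=\|\Pi_JG_t\Pi_J\|$.

The vector $u$ is constant on $J$, so $\Pi_Ju=0$. By (4), $\|\operatorname{Cov}(X_t)\|\le5/8$. Thus $X_t$ is a source of $Y_t$.

*Part 2.* Let $\beta=|B|/n$ and $h=\mathbf 1/n-\mathbf 1_J/|J|$. Then $\mu(Y_1)-\mu(X_1)=Y_1^\top h$ and $\langle u,h\rangle=\beta/\sqrt{np(1-p)}$. By (4),
$$\|Y_1^\top h\|^2=n\,h^\top G_1h\ge\frac{\lambda\beta^2}{p}\ge\frac{\lambda\epsilon}8=5\alpha^2\epsilon .$$

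*Part 3.* Let $\Pi$ project onto $\mathbf 1^\perp$. By (4),
$$\|\operatorname{Cov}(Y_1)\|=\|\Pi G_1\Pi\|\ge\lambda\|\Pi u\|^2=\lambda\,\frac{\beta(1-\beta)}{p(1-p)}\ge\frac\lambda4=10\alpha^2.\qquad\square$$

### Proof of Lemma 1.2

**Step 1: passing to Gram matrices.** Let $\Omega^\circ$ be the subset of $\Omega$ on which $K\succ0$. It is open and has full measure in $\Omega$.

For $Y=[A,C]\in\Omega^\circ$, the matrix $V=K^{-1/2}A$ has orthonormal rows. For symmetric $K'$ near $K$ and $a\in\mathbb R^k$, define
$$P_Y(K',a)=\sum_ja_j\,p_j\big([K'^{1/2}V,\ C]\big).$$
Any $A'$ near $A$ equals $(A'A'^\top)^{1/2}VQ$ for some orthogonal $Q$. Invariance therefore gives
$$\sum_ja_j\,p_j([A',C])=P_Y(A'A'^\top,a).\tag{5}$$

**Step 2: choosing a regular point.** Let $H(Y,a)$ be the Hessian of $P_Y$ in both of its arguments, evaluated at $(K,a)$. It is a symmetric operator on $\mathrm{Sym}_n\oplus\mathbb R^k$, and its entries are analytic in $(Y,a)$.

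Fix a connected component of $\Omega^\circ$. Let $\rho$ be the largest rank of $H(Y,a)$ over $Y$ in this component and $a\in\mathbb R^k$. Fix a value of $a$ at which this rank is attained. Some $\rho\times\rho$ minor of $H(\cdot,a)$ is then a nonzero analytic function, so $H(Y,a)$ has rank $\rho$ for almost every $Y$ in the component. There are countably many components, so it suffices to treat such a $Y$. Write $P=P_Y$ and $H=H(Y,a)$.

For $K'$ near $K$, the input $Y'=[K'^{1/2}V,C]$ has the same $V$ and $C$ as $Y$, so $P_{Y'}=P$. The Hessian of $P$ thus has rank at most $\rho$ near $(K,a)$. By lower semicontinuity of rank, it has rank exactly $\rho$ there.

Let $L$ be the projection of $\operatorname{range}H$ onto the summand $\mathrm{Sym}_n$.

**Step 3: property 1.** Apply the constant rank theorem to $\nabla P$ on a small neighborhood of $z_0=(K,a)$. The image is a manifold whose tangent space at $\nabla P(z)$ is $\operatorname{range}\nabla^2P(z)$. The fiber through $z_0$ is a connected manifold whose tangent space at $z$ is $\ker\nabla^2P(z)$.

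All points of this fiber have the same image, so $\operatorname{range}\nabla^2P(z)$ is constant on it. Hessians are symmetric, so $\ker\nabla^2P(z)$ is constant on it too. The fiber is therefore an open subset of the affine space $z_0+\ker H$.

If $\Delta\perp L$, then $(\Delta,0)$ is orthogonal to $\operatorname{range}H$ and so lies in $\ker H$. Hence $\nabla P(K+tn\Delta,a)$ is constant for small $|t|$. Its $a_j$-component is $p_j(Y_t)$. This proves property 1.

**Step 4: the cubic part of a program.** Expand each register $r$ in a Taylor series around $Y$, and write $r^{(i)}$ for its homogeneous part of degree $i$. For each gate $g(r,r')$, record the three products
$$(r^{(1)})^2,\qquad r^{(1)}r'^{(1)},\qquad(r'^{(1)})^2 .$$
Let $\mathcal Q$ be the span of these $3T$ products. Let $\mathcal C$ be the span of all products of a linear form with an element of $\mathcal Q$.

We claim that every register has $r^{(2)}\in\mathcal Q$ and $r^{(3)}\in\mathcal C$. This holds for the inputs, and linear nodes preserve it. The quadratic part of a gate $g(r,r')$ is a linear combination of $r^{(2)}$, $r'^{(2)}$ and its three recorded products. Its cubic part is a linear combination of

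- $r^{(3)}$ and $r'^{(3)}$,
- products of $r^{(1)}$ or $r'^{(1)}$ with $r^{(2)}$ or $r'^{(2)}$, and
- cubic monomials in $r^{(1)}$ and $r'^{(1)}$.

All of these lie in $\mathcal C$, so the claim follows by induction.

Now introduce variables $\eta\in\mathbb R^k$. The cubic part of $\sum_j(a_j+\eta_j)p_j$ is
$$\kappa=\sum_ja_jp_j^{(3)}+\sum_j\eta_jp_j^{(2)}.$$
Collecting terms by recorded product writes $\kappa$ as a sum of $3T$ products of three linear forms. The third derivative of each such product is a trilinear form of rank at most $6$. So the third derivative of $\kappa$ has rank at most $18T$.

**Step 5: property 2.** Complete the rows of $V$ to an orthonormal basis of $\mathbb R^{d-s}$. Let $V_\perp$ be the matrix of the $e$ new rows. For $D\in\mathbb R^{n\times n}$ and $Z\in\mathbb R^{n\times e}$, put
$$A'=(K^{1/2}+D)V+ZV_\perp .$$
Then
$$A'A'^\top=K+\delta(D)+DD^\top+ZZ^\top,\qquad\text{where }\ \delta(D)=K^{1/2}D^\top+DK^{1/2}.$$
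The map $\delta$ is onto $\mathrm{Sym}_n$, because $K$ is invertible.

Substitute this into (5), with $a+\eta$ in place of $a$. The terms of degree one in $(D,\eta)$ and degree two in $Z$ come only from the second-order term of $P$. They equal
$$\big\langle H(\delta(D),\eta),\ (ZZ^\top,0)\big\rangle=\langle M(D,\eta),ZZ^\top\rangle,$$
where $M(D,\eta)$ is the $\mathrm{Sym}_n$-component of $H(\delta(D),\eta)$. The map $M$ is linear and onto $L$.

Evaluate the third derivative of $\kappa$ on the three directions $(D,\eta)$, $Z$ and $Z'$. The result is $2\langle M(D,\eta),ZZ'^\top\rangle$. Composing with a linear right inverse of $M$ gives $2\mathcal T_L$. Linear substitutions do not increase rank, so $\operatorname{rk}\mathcal T_L\le18T$. $\square$

### Proof of Lemma 1.3

Let $N=\dim L$, and assume $N>0$. For orthogonal $Q_1,Q_2$, call $L'=Q_1LQ_2^\top$ a *copy* of $L$. A change of variables shows that $\operatorname{rk}\mathcal T_{L'}=\operatorname{rk}\mathcal T_L$. Also, for any subspaces $L_1,L_2$,
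$$\operatorname{rk}\mathcal T_{L_1+L_2}\le\operatorname{rk}\mathcal T_{L_1}+\operatorname{rk}\mathcal T_{L_2}.$$
It therefore suffices to span $\mathbb R^{n\times n}$ with at most $3(n^2/N)\ln n$ copies.

Suppose the copies chosen so far span a space $W$ of codimension $b$. For independent Haar-distributed $Q_1,Q_2$ and matrices $M,M'$ of unit Frobenius norm,
$$\mathbb E\langle Q_1MQ_2^\top,M'\rangle^2=\frac1{n^2}.$$
Summing over orthonormal bases of $L$ and $W^\perp$ shows that some copy $L'$ has $\operatorname{tr}(\Pi_{L'}\Pi_{W^\perp})\ge Nb/n^2$. This trace is at most the rank of $\Pi_{W^\perp}$ restricted to $L'$, which equals $\dim(W+L')-\dim W$.

Each new copy can thus be chosen to multiply the codimension by at most $1-N/n^2$. After $\lfloor2(n^2/N)\ln n\rfloor+1\le3(n^2/N)\ln n$ copies, the codimension is below $1$. $\square$

## Appendix B. Upper Bounds: Proof of Proposition 1

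Let $X$ be a source of $Y$, let $\mu=\mu(X)$, and let $J$ be the set of unchanged rows. Every row of $X$ is within $\sqrt n$ of $\mu$, so every row in $J$ qualifies in Step 1. Any qualifying row is within $2\sqrt n$ of a row in $J$, so no row in $J$ is discarded. After Step 1, $\|S\|\le16n$.

We maintain the invariant that Step 4 has removed no more weight from $J$ than from its complement. It implies $w(J)\ge1-2\epsilon\ge0.9$.

Let $m_J$ be the weighted mean of the rows in $J$. Since $w(J)(m_J-m)=-\sum_{i\notin J}w_iz_i$, the Cauchy–Schwarz inequality gives
$$w(J)\,\|m_J-m\|\le\sqrt{\epsilon\|S\|}.\tag{6}$$
The same argument, applied to $X$ with uniform weights, gives
$$w(J)\,\|m_J-\mu\|\le\sqrt{2\epsilon}.\tag{7}$$

**The invariant.** Let $\Phi=\operatorname{tr}S^{2\ell}=\sum_iw_i\tau_i$. If Step 3 does not stop, then $\Phi\ge90^{2\ell}$. We have
$$\sum_{i\in J}w_iz_iz_i^\top\preceq I+w(J)(m_J-m)(m_J-m)^\top .$$
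Using (6), Hölder's inequality and $\operatorname{rank}S\le n$,
$$\sum_{i\in J}w_i\tau_i\le\operatorname{tr}S^{2\ell-1}+\frac{\|S\|^{2\ell}}{18}\le n^{1/(2\ell)}\Phi^{1-1/(2\ell)}+\frac\Phi{18}\le0.08\,\Phi .$$
Hence $\sum_{i\in J}w_i\tilde\tau_i\le0.1\tilde\Phi$, and Step 4 removes weight at most $0.1\tilde\Phi/\theta$ from $J$. In total it removes at least $\sum_{\tilde\tau_i<\theta}w_i\tilde\tau_i/\theta\ge\tilde\Phi/(2\theta)$. The invariant is preserved.

**Progress.** Let $w'$ and $S'$ be the values in the next iteration. Then $S'\preceq\sum_iw_i'z_iz_i^\top\preceq S$. If $v$ is a unit eigenvector of $S'$ with eigenvalue $\sigma$, Jensen's inequality gives
$$v^\top S^{2\ell-1}v\ge(v^\top Sv)^{2\ell-1}\ge\sigma^{2\ell-1}.$$
Multiplying by $\sigma$ and summing over an eigenbasis,
$$\operatorname{tr}S'^{2\ell}\le\operatorname{tr}(S^{2\ell-1}S')\le\sum_iw_i'\tau_i\le\frac{1.1}{0.9}\cdot\frac\Phi2<\frac23\Phi .$$
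Initially $\Phi\le n(16n)^{2\ell}$, so there are $O(\log^2n)$ iterations. At termination $\|S\|\le110$, and (6) and (7) give $\|m-\mu\|\le14\sqrt\epsilon$.

**Implementation.** Define the $n\times n$ matrix $\Gamma_{ij}=\sqrt{w_iw_j}\,\langle z_i,z_j\rangle$. Then $w_i\tau_i=(\Gamma^{2\ell})_{ii}$. The threshold $\theta$ is found by sorting.

The deterministic version computes $YY^\top$ once. In each iteration it forms $\Gamma$ and squares it $O(\log\log n)$ times. This gives the stated deterministic costs.

The randomized version tries $O(\log n)$ random rows in Step 1. For a standard Gaussian vector $g\in\mathbb R^n$, the entry $(\Gamma^\ell g)_i$ is a centered Gaussian with variance $w_i\tau_i$. Averaging its square over $O(\log n)$ fresh vectors gives the accuracy required in Step 3. Each multiplication by $\Gamma$ takes $O(nd)$ operations without forming $\Gamma$. The total is $O(nd\log^4n)$ operations, and a union bound makes the failure probability at most $1/n$.

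In both versions, and for every setting of the coins, each tested quantity is a function of $YY^\top$. The output is $Y^\top w/\sum_iw_i$, where $w$ is a function of $YY^\top$. Both programs therefore respect rotations. $\square$
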